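# Max Flow and Min Cut with restricted paths: a classification of the integrality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Max Flow and Min Cut in directed networks whose arcs carry letters from a finite alphabet, when flow may use only the $s$–$t$ walks that spell a word of a fixed language $L$. A walk loads each of its arcs once, so in acyclic networks these are ordinary path flows. For every $L$, regular or not, we determine whether the Max Flow/Min Cut Theorem holds, and whether each of the two integrality gaps is bounded. The theorem holds exactly when $L$ satisfies Hoffman's crossing axiom. The gap for cuts is bounded exactly when a rank measuring the failure of this axiom is finite. The gap for flows is bounded exactly when $L$ is regular and satisfies a crossing axiom for loops. In that case the minimum cut is within a constant factor of the maximum integral flow, and otherwise it is not bounded by any function of it. For regular $L$, the maximum integral flow is accordingly either approximable within a constant, or NP Hard to approximate within $m^{1/2-\varepsilon}$ in networks with $m$ arcs.

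**Mathematics Subject Classification** 90B10 · 90C27 · 68Q45

## 1 Introduction

Ford and Fulkerson [11] stated the Max Flow/Min Cut Theorem in terms of flows on paths. In this form the two problems still make sense when only some of the paths may be used. Such restrictions are common. A message may be limited to a few hops, a routing policy may forbid one kind of link after another, and a shipment may have to pass an inspection on its way.

Hoffman [17] found a sufficient condition for the theorem to survive. His *crossing axiom* asks that whenever two allowed paths meet in an arc, the start of either one together with the end of the other contains an allowed path. Mahjoub and McCormick [21] studied a basic restriction that violates it, namely paths with at most $B$ arcs. They showed that the theorem holds just for $B\le 3$, and that both integrality gaps are $\Theta(B)$. They took this as evidence that the crossing axiom is what makes integral flows and cuts work.

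This suggests two questions. Is the axiom necessary? When it fails, what decides whether the theorem still holds up to a constant factor, as it does for each fixed $B$?

We answer both questions, in directed networks, for every restriction that depends only on the sequence of arc types along a path, with finitely many types. Such a restriction is an arbitrary language $L$. In networks with cycles we allow walks, and charge a walk once for each arc it uses. Our results are as follows.

1. The integrality gap for flows is bounded if and only if $L$ is regular and satisfies a *loop crossing axiom* (Theorem 4.1). For these languages the minimum cut is at most a constant times the maximum integral flow. For all others there are acyclic networks with integral flow 1 and arbitrarily large fractional flow.
2. The integrality gap for cuts is bounded if and only if the *crossing rank* of $L$ is finite, and it never exceeds this rank (Theorems 3.1 and 3.2). Some non-regular languages qualify.
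3. The exact theorem holds if and only if the crossing rank is one, which is Hoffman's axiom. Otherwise both integral problems are APX Hard (Theorem 5.1).

The first two are the main results. In the first, regularity is a conclusion: any restriction that admits even a weak Menger theorem can be checked by a finite automaton. For regular $L$ the same axiom separates constant-factor approximability of integral flows from $m^{1/2-\varepsilon}$ hardness (Theorem 5.2).

Every negative result except this last hardness bound uses acyclic networks. Thus the three classifications also hold for ordinary paths in acyclic networks. We do not treat undirected graphs, or the requirement that paths be simple in networks with cycles.

## 2 Restricted path models

### 2.1 The formal models

Fix a finite alphabet $\Sigma$ and a set $L$ of non-empty words over $\Sigma$. A *network* $\mathcal N=(V,E)$ is a directed graph with $m$ arcs, possibly parallel, in which no arc enters the source $s$ and no arc leaves the sink $t$. Each arc $e$ has a letter from $\Sigma$ and an integer capacity $u_e\ge0$. In our examples an "infinite" capacity is any integer exceeding the sum of the finite ones.

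A *route* is an $s$–$t$ walk whose letters spell a word of $L$. Let $\mathcal P(L)$ be the family of arc sets of routes. Adapting the names in [21], the *Maximum $L$-Path Flow* problem and its dual are

$$
\begin{aligned}
(\text{Max }L\text{PF})\qquad &\max\Big\{\sum_{P\in\mathcal P(L)}x_P \;:\; \sum_{P\ni e}x_P\le u_e \text{ for all } e\in E,\ x\ge0\Big\},\\
(\text{Min }L\text{PC})\qquad &\min\Big\{\sum_{e\in E}u_ey_e \;:\; \sum_{e\in P}y_e\ge1 \text{ for all } P\in\mathcal P(L),\ y\ge0\Big\}.
\end{aligned}
$$

Requiring integrality gives Int Max $L$PF and Int Min $L$PC. The latter asks for a cheapest *cut*, i.e., an arc set meeting every route. Write $\nu$ and $\tau$ for their optimal values, and $\nu^*$ for the common value of the LPs, so that

$$\nu\ \le\ \nu^*\ \le\ \tau .$$

The *flow gap* of $L$ is the supremum of $\nu^*/\nu$, and its *cut gap* is the supremum of $\tau/\nu^*$, over all networks with $\nu>0$. When $L$ consists of the words of length at most $B$, every route contains a simple route, and we recover the directed problems of [21].

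A *ladder* of height $k$ consists of a letter $a$ and non-empty words $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ such that

$$\alpha_i a\beta_i\in L\ \text{ for all } i,\qquad \alpha_i a\beta_j\notin L\ \text{ for all } i<j .$$

The *crossing rank* $\chi(L)$ is the supremum of the heights of ladders, or 1 if there is no ladder. Thus $\chi(L)=1$ says that, for all letters $a$ and non-empty $\alpha,\beta,\alpha',\beta'$,

$$\alpha a\beta\in L \text{ and } \alpha' a\beta'\in L\quad\Longrightarrow\quad \alpha a\beta'\in L .$$

This is the crossing axiom for languages. Empty words are excluded because crossing at a first or last arc produces no new walk.

We say that $L$ satisfies the *loop crossing axiom* if there is a $K\ge1$ such that, for all words $\alpha,\mu,\beta$ and all non-empty words $\pi,\rho$ with the same first letter,

$$\alpha\,\pi^K\mu\,\rho^K\beta\in L\quad\Longrightarrow\quad \alpha\,\pi^K\rho^K\beta\in L. \tag{1}$$

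If $K$ works, then so does every multiple of $K$.

The following table shows what our theorems say about some simple restrictions.

| Restriction | $\chi(L)$ | Cut gap | Flow gap |
|---|---|---|---|
| At most 3 arcs | 1 | 1 | 1 |
| At most $B\ge4$ arcs | $B-2$ | finite | finite |
| No $b$ after a $c$, over $\{a,b,c\}$ | 2 | finite | finite |
| At least one $b$, over $\{a,b\}$ | 2 | finite | infinite |
| An even number of arcs | 2 | finite | infinite |
| Unequal numbers of $a$ and $b$ | 2 | finite | infinite |
| Equal numbers of $a$ and $b$ | $\infty$ | infinite | infinite |

To bound the ranks, note that in a deterministic automaton for $L$ the words $\alpha_i a$ of a ladder lead to distinct states from which acceptance is possible. For unequal numbers, let $\delta(w)$ be the number of $a$'s in $w$ minus the number of $b$'s. The matrix $(\delta(\alpha_ia)+\delta(\beta_j))$ of a ladder has rank at most two, and it is triangular with a non-zero diagonal.

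### 2.2 Review of related work

For bounded-length paths, hardness of the integral problems is due to Itai et al. [18], Baier et al. [4], and Bley and Neto [6]. Chlamtáč and Kolman [9] and Lee [20] study how well the cut can be approximated. For this one family of languages the known constants are better than those given by our general theorems.

Barrett et al. [5] study shortest paths under language constraints. Klöti et al. [19] bound flows under a regular routing policy by combining the network with an automaton.

Amarilli et al. [2] consider the cheapest way to destroy all $L$-walks in a graph without terminals. They reduce this to Min Cut for local languages, and prove NP Hardness for "four-legged" languages, which violate the crossing axiom above. The cut half of Theorem 5.1 is essentially their result in our setting, and like them we use odd paths and Vertex Cover.

The regular languages satisfying (1) form the class $\mathsf T_{\mathsf{tract}}$ of Martens et al. [22], who build on Bagan et al. [3]. They show that finding one $L$-walk without repeated arcs is polynomial for this class and NP Hard for all other regular languages. They also show that the class can be recognized in polynomial time from a deterministic automaton. Lemma 4.4 below is a version of their containment and synchronization properties. From [3, 22] we also take the idea of treating the last few steps in each component of the automaton separately. Our contribution is that this class governs packing and covering, and does so among all languages.

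Chekuri and Madan [8] bound the flow-cut gap of directed multicut by the size of the largest "induced matching-extension" in the demand graph. A ladder is the analogue for languages, and Theorem 3.1 carries their bound over to this setting. The network for our converse is built around the triangular demand pattern that they single out. Marx and Wollan [23] classify demand patterns for disjoint paths in undirected graphs. In both papers the restriction concerns only the two ends of a path.

The half-grid below comes from Garg et al. [14]. Guruswami et al. [15] used it for hardness of approximation, and Baier et al. [4] for bounded-length flows.

### 2.3 Some non-integral examples

Our first examples exist whenever $\chi(L)>1$. Choose a letter $a$ and non-empty words with $\alpha a\beta\in L$, $\alpha'a\beta'\in L$ and $\alpha a\beta'\notin L$. The word $\alpha'a\beta$ may or may not be in $L$.

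We build acyclic networks from three kinds of *pieces*: paths spelling $\alpha$ or $\alpha'$ from $s$ to *left* nodes, arcs with letter $a$ from left nodes to *right* nodes, and paths spelling $\beta$ or $\beta'$ from right nodes to $t$. Each piece has unit or infinite capacity. We record a route by its set of unit pieces. Only the minimal such sets affect $\nu$, $\nu^*$ and $\tau$.

An *$\alpha$-port* is a left node whose only incoming piece is a unit $\alpha$-piece. Similarly, a *$\beta$-port* or *$\beta'$-port* is a right node whose only outgoing piece is a unit piece of that kind. We identify a port with its piece. Ports $X$, $Y$, $Y'$ of types $\alpha$, $\beta$, $\beta'$ can be connected as follows.

- To connect $X$ and $Y$, add an infinite arc between them. This gives the set $\{X,Y\}$.
- To connect $X$ and $Y'$, make a left node with an infinite $\alpha$-piece and a unit $\alpha'$-piece $f$. Make a right node with a unit $\beta$-piece $g$ and an infinite $\beta'$-piece, and join the two nodes by a unit arc $h$. Add infinite arcs from $X$ to the right node and from the left node to $Y'$. This gives $\{X,g\},\{g,h\},\{h,f\},\{f,Y'\}$.
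- To connect $Y$ and $Y'$, make a left node with a unit $\alpha'$-piece $f$ and infinite arcs to both ports. If $\alpha'a\beta\in L$, this gives $\{Y,f\},\{f,Y'\}$. Otherwise, also give the node a unit $\alpha$-piece $g$, and a unit arc $h$ to a new right node with infinite $\beta$- and $\beta'$-pieces. This gives $\{Y,g\},\{g,h\},\{h,f\},\{f,Y'\}$.

Each connection is a path of pairs, of odd length in the first case and even length in the other two. Using all three gives an odd cycle of pairs, for which $\nu<\nu^*<\tau$. By chaining at most three connections through new ports, we can also join any two ports by a path of pairs of either parity. We call such a path a *wire*.

Our second example is the *half-grid* $H_k$. Its *points* are the pairs $(i,j)$ with $0\le i<j\le k+1$. It has three kinds of *links*:

- horizontal links $s\to(0,j)$, and $(i,j)\to(i+1,j)$ for $i+1<j$;
- vertical links $(i,j)\to(i,j+1)$ for $j\le k$, and $(i,k+1)\to t$;
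- *bends* $(j-1,j)\to(j,j+1)$ for $1\le j\le k$.

We view a bend as a horizontal move to $(j,j)$ followed by a vertical move. For $1\le j\le k$, the $j$th *main path* goes from $s$ horizontally to $(j-1,j)$, takes the bend, and continues vertically to $t$. The main paths share no link, and each point lies on at most two of them.

**Lemma 2.1** *Suppose that two $s$–$t$ paths of $H_k$ share no link, and that each uses a bend. Then there is a point that one of them enters and leaves horizontally, and the other enters and leaves vertically.*

*Proof* Extend each path to an infinite lattice path, by prolonging its first link horizontally backwards and its last link vertically forwards. The extended paths $P$ and $Q$ share no move, and they stay in the region $i\le j$. Each meets every line $i+j=g$ once. Let $d(g)$ be the first coordinate of $P$ on this line minus that of $Q$.

If $P$ bends at $(j,j)$ and $Q$ at $(j',j')$, then $d(2j)>0>d(2j')$. Consecutive values of $d$ differ by at most one, and they are never both zero. Hence for some $g$ we have $d(g)=0$ and $d(g-1)=-d(g+1)\ne0$. At this common position one path makes two horizontal moves and the other makes two vertical moves. This is impossible if $i<0$, $j>k+1$ or $i=j$, so the position is a point of $H_k$. □

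To obtain a network, replace each link by a path, and each point by a small acyclic network whose traversals all share one arc. Give all arcs capacity one. Call a choice of letters *good* if every main path can be followed by a route, and every route uses a bend. Lemma 2.1 then shows that any two routes share an arc, while we can send flow $1/2$ along each main path. Thus a good half-grid has

$$\nu=1,\qquad \nu^*\ge k/2. \tag{2}$$

## 3 The integrality gap of Min $L$PC

### 3.1 Finite crossing rank bounds the gap

**Theorem 3.1** *If $\chi(L)$ is finite, then $\tau\le\chi(L)\,\nu^*$ in every network.*

*Proof* Let $y$ be optimal for Min $L$PC, and measure the length of a walk by $y$, counting repetitions. Every route has length at least one.

For an arc $e$ and a real $\theta$, let $U_e(\theta)$ be the set of walks $Q$ from the head of $e$ to $t$ such that $PQ$ is a route for some walk $P$ from $s$ that ends with $e$ and has length at most $\theta$. This set grows with $\theta$, and is empty for $\theta<0$.

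We claim that it takes at most $\chi(L)$ non-empty values. This is clear if $e$ leaves $s$ or enters $t$, since then there is only one $P$ or only one $Q$. Otherwise, suppose that $\emptyset\ne U_e(\theta_1)\subsetneq\dots\subsetneq U_e(\theta_k)$. Choose $Q_i\in U_e(\theta_i)$ outside the earlier sets, with witness $P_i$. Then $P_iQ_i$ is a route, and $P_iQ_j$ is not a route for $i<j$. Their words form a ladder, so $k\le\chi(L)$.

Choose $\theta$ uniformly from $[0,1)$ and put

$$C=\{e\in E: U_e(\theta)\ne U_e(\theta+y_e)\}.$$

Since $U_e$ changes at no more than $\chi(L)$ places, $\Pr[e\in C]\le\chi(L)y_e$. It remains to show that $C$ is always a cut.

Suppose that the route $e_1\cdots e_r$ avoids $C$, and let $Q_i=e_{i+1}\cdots e_r$. The walk $e_1$ shows that $Q_1\in U_{e_1}(\theta+y_{e_1})=U_{e_1}(\theta)$. If $P$ witnesses $Q_i\in U_{e_i}(\theta)$, then $Pe_{i+1}$ witnesses $Q_{i+1}\in U_{e_{i+1}}(\theta+y_{e_{i+1}})=U_{e_{i+1}}(\theta)$. By induction the empty walk lies in $U_{e_r}(\theta)$. Its witness is a route of length at most $\theta<1$, a contradiction. □

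The bound is attained for every value of the rank. The language of words $a_ic^jb_i$ with $1\le i\le k$ and $j\ge1$ has rank $k$. It models directed multicut with $k$ pairs, whose gap comes arbitrarily close to $k$ [24].

### 3.2 Infinite crossing rank gives an infinite gap

**Theorem 3.2** *If $\chi(L)$ is infinite, then $\tau/\nu^*$ is unbounded, even on acyclic networks.*

*Proof* Fix $r\ge2$. We show that the cut gap is at least $r/2$. Put $T=4r(r+1)+1$. By Ramsey's theorem there is a $k$ such that every coloring of the $(r+1)$-subsets of $\{1,\dots,k\}$ with $(4r+1)^{(r+1)(T+1)}$ colors has a homogeneous set of size $4r$.

The words $\beta_i$ of a ladder are distinct. Hence in a tall enough ladder, $k$ of them have length at least $T$ and agree in their first $T-1$ letters. Splitting off these letters and renaming, we get a word $w=w_1\cdots w_T$ and non-empty words $\alpha_i,\beta_i$ for $1\le i\le k$, with

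$$\alpha_iw\beta_i\in L,\qquad \alpha_iw\beta_j\notin L\ \text{ for } i<j .$$

*The network.* Make a node $(I,\ell)$ for each $0\le\ell\le T$ and each subset $I=\{I_1<\dots<I_r\}$ of $\{1,\dots,k\}$. Make an arc $(I,\ell-1)\to(J,\ell)$ with letter $w_\ell$ whenever $I_g\le J_{g+1}$ for all $g<r$. Call it *hard* if $I_g\le J_g$ for all $g$, and *soft* otherwise.

For each $I$ and each $i\le I_1$, add a path spelling $\alpha_i$ from $s$ to $(I,0)$. For each $J$ and each $j>J_r$, add a path spelling $\beta_j$ from $(J,T)$ to $t$. Only the soft arcs have finite capacity.

A route that uses an $\alpha_i$-path and a $\beta_j$-path has $j\le i$. So along the route, the number of elements of the current set that are less than $i$ goes from 0 to $r$. It cannot increase on a hard arc, and it increases by at most one on a soft arc. Therefore putting $y_e=1/r$ on all soft arcs is feasible for Min $L$PC.

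Suppose that $\tau\le\gamma\nu^*$ for all capacities on the soft arcs. Then for every non-negative weighting of these arcs, some cut consisting of soft arcs has at most $\gamma/r$ of the total weight. By the minimax theorem, as in [7], there is a random cut $C$ of soft arcs with $\Pr[e\in C]\le\gamma/r$ for each soft arc $e$. We will find a soft arc with $\Pr[e\in C]\ge1/2$.

*A homogeneous part.* Let $R_\ell(I,i)$ be the event that $(I,\ell)$ can be reached, avoiding $C$, from some $(I',0)$ with $I'_1\ge i$. This event shrinks as $i$ grows, and it passes along every arc outside $C$, in particular along the hard arcs $(I,\ell)\to(I,\ell+1)$. It always holds if $i\le I_1$. It never holds if $i>I_r$, since then a route spelling $\alpha_iw\beta_i$ would avoid $C$.

Color each $(r+1)$-set $S$ by the list of numbers $\lfloor 4r\Pr R_\ell(S\setminus\{i\},i)\rfloor$, where $0\le\ell\le T$ and $i$ runs through $S$ in increasing order. Take a homogeneous set of size $4r$. For $I$ and $i\notin I$ within this set, $\lfloor4r\Pr R_\ell(I,i)\rfloor$ depends only on $\ell$ and on the number $g$ of elements of $I$ below $i$. Call it $c_\ell(g)$.

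Each $c_\ell(g)$ is non-decreasing in $\ell$, and $0\le\sum_gc_\ell(g)\le4r(r+1)<T$. Hence we can fix an $\ell<T$ with $c_\ell=c_{\ell+1}$.

*An expensive arc.* Name the elements of the homogeneous set

$$J_1<i_1<I_1<j_1<J_2<i_2<I_2<j_2<\dots<J_r<i_r<I_r<j_r .$$

Then the arc $e$ from $(I,\ell)$ to $(J,\ell+1)$ is soft, and the arc from $(J,\ell)$ to $(I,\ell+1)$ is hard. For $1\le g<r$ we have

$$R_{\ell+1}(J,i_g)\ \supseteq\ R_\ell(J,j_g)\ \subseteq\ R_{\ell+1}(I,j_g)\ \supseteq\ R_\ell(I,i_{g+1}).$$

In each of these four events the set has exactly $g$ elements below the threshold. Their probabilities therefore differ by less than $1/(4r)$. So the event $F_g$ that the first holds and the last fails has probability at most $1/(2r)$.

If $e\notin C$, then $R_\ell(I,i_g)$ implies $R_{\ell+1}(J,i_g)$ for every $g$. But $R_\ell(I,i_1)$ always holds and $R_{\ell+1}(J,i_r)$ never does, so some $F_g$ occurs. Thus $\Pr[e\notin C]\le1/2$, and $\gamma\ge r/2$. □

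## 4 The integrality gap of Max $L$PF

**Theorem 4.1** *For any language $L$ over a finite alphabet, the following are equivalent.*

1. *$L$ is regular and satisfies the loop crossing axiom.*
2. *There is a constant $c$ such that $\tau\le c\,\nu$ in every network.*
3. *The flow gap of $L$ is finite.*
4. *The value $\nu^*$ is bounded over the acyclic networks with $\nu=1$.*

*When they hold we may take $c=6N^54^N$, where $N$ is the number of states of the minimal automaton of $L$.*

Clearly 2 implies 3, and 3 implies 4. We prove that 4 implies 1 in Sect. 4.1, and that 1 implies 2 in Sects. 4.2 and 4.3. The Erdős–Pósa property, that $\tau$ is bounded by some function of $\nu$, lies between 2 and 4, so it is equivalent to them too.

For regular $L$ we use its minimal complete deterministic automaton. We write $p\cdot w$ for the state reached from $p$ by reading $w$, and $L_p$ for the set of words accepted from $p$. A non-empty word $w$ is a *loop* at $p$ if $p\cdot w=p$. If $K$ is a multiple of $N!$, then $w^K$ and $w^{2K}$ act identically on the states, for every $w$.

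### 4.1 A bounded gap forces regularity and loop crossing

**Lemma 4.2** *If $L$ is not regular, then there is a good half-grid for every $k$.*

*Proof* Put $h=4k+3$. Suppose that the same block of $h$ letters starts at positions $b<c$ of a word, possibly with overlap. Call the deletion of positions $b,\dots,c-1$ a *shortcut*.

We first show that a language closed under shortcuts is regular. Words of length at least $h$ correspond to walks in the de Bruijn graph with nodes $\Sigma^h$ and arcs $\Sigma^{h+1}$. Write $w'\preceq w$ if their walks have the same first node and the same last node, and the arcs of $w'$ form a subsequence of those of $w$. The omitted stretches are then closed walks, so $w'$ arises from $w$ by shortcuts. Hence the words of length at least $h$ outside the language form an upward closed set. By Higman's lemma [16], the subsequence order over a finite alphabet is a well-quasi-order. As there are finitely many pairs of end nodes, our set has finitely many minimal elements. The words above any one word form a regular language, which proves the claim.

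So some $w\in L$ has a shortcut $w'\notin L$. Let the repeated block be $v=v_0\cdots v_{4k+2}$, starting at positions $b<c$. Then $w'=\alpha v\beta$, where $\alpha$ is the part of $w$ before the first copy and $\beta$ is the part after the second.

Replace each point of $H_k$ with $i+j=g$ by an arc with letter $v_{2g-1}$. Let the links spell the following non-empty words.

- A horizontal or vertical link from such a point to another point spells $v_{2g}$.
- A link from $s$ to such a point spells $\alpha v_0\cdots v_{2g-2}$.
- A link from such a point to $t$ spells $v_{2g}\cdots v_{4k+2}\beta$.
- The $j$th bend spells the part of $w$ strictly between positions $b+4j-3$ and $c+4j+1$.

Every main path spells $w$, and every $s$–$t$ path without a bend spells $w'$. □

**Lemma 4.3** *If $L$ is regular and violates the loop crossing axiom, then for every $k$ there is a good half-grid with $O(k^2)$ arcs.*

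*Proof* Take a violation of (1) with $K=2\cdot N!$, and rename the two $K$th powers as $\pi$ and $\rho$. Every positive power of $\pi$ acts on the states as $\pi$ does, and similarly for $\rho$. We have $\alpha\pi\mu\rho\beta\in L$ and $\alpha\pi\rho\beta\notin L$. We claim that the words can be chosen so that

$$\alpha\pi^i\mu\rho^j\beta\in L\ \text{ for all } i,j\ge1,\qquad \alpha\pi\sigma\rho\beta\notin L\ \text{ for all }\sigma\in\{\pi,\rho\}^* . \tag{3}$$

The first part already holds. If the second fails for some $\sigma$, then $\sigma$ is not a power of $\rho$, so $\sigma=\mu'\pi\rho^j$ with $j\ge0$. Then $\alpha\pi\mu'\pi\rho\beta\in L$, while $\alpha\pi^i\rho\beta\notin L$ for all $i\ge1$. Replacing $(\mu,\rho,\beta)$ by $(\mu',\pi,\rho\beta)$ gives (3).

Write $\pi=a\pi'$ and $\rho=a\rho'$, where $\pi'$ and $\rho'$ are non-empty. A *switch* is an arc with letter $a$, followed by two parallel paths spelling $\pi'$ and $\rho'$. Replace each point of $H_k$ by a switch. Let the links from $s$ spell $\alpha\pi$, the links to $t$ spell $\rho\beta$, and the bends spell $\pi\mu\rho$. Let the other horizontal links spell $\pi$, and the other vertical links $\rho$.

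Follow a main path, choosing $\pi'$ before the bend and $\rho'$ after it. By the first part of (3) this is a route. By the second part, every route uses a bend. □

Together with (2), these lemmas show that 4 implies 1.

### 4.2 Crossing in the automaton

Now suppose that $L$ is regular and satisfies (1), where we take $K$ to be a multiple of $N!$. A *component* is a strongly connected component of the automaton. A word $w$ *stays* at $p$ if $p\cdot w$ is in the component of $p$.

**Lemma 4.4** (cf. [22]) *Suppose that state $q$ is reachable from state $p$, that the letter $a$ stays at $p$, and that the word $av$ stays at $q$.*

*(a) If $|v|\ge N^2$ and $av\beta\in L_q$, then $av\beta\in L_p$.*

*(b) If $p$ and $q$ are in the same component, then $av$ stays at $p$. If moreover $|v|\ge N^2$, then $p\cdot av=q\cdot av$.*

*Proof* There is a loop $\pi$ at $p$ beginning with $a$. Apply (1) with $\alpha$ leading from the initial state to $p$, and $\mu$ leading from $p$ to $q$. We get

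$$\rho^KL_q\subseteq L_p\quad\text{for every loop $\rho$ at $q$ beginning with $a$.} \tag{4}$$

(a) Read $v$ from $p\cdot a$ and from $q\cdot a$ simultaneously. Some pair of states repeats, so $v=v_1v_2v_3$, where $v_2$ is a loop at both $p\cdot av_1$ and $q\cdot av_1$. Extend $av_1v_2^K$ to a loop $\rho$ at $q$. Since $av_1v_2^Kv_3\beta\in L_q$, (4) gives

$$\rho^K\,av_1v_2^Kv_3\beta\in L_p .$$

This word begins with $av_1v_2^K$. Use (1), with both repeated words equal to $v_2$, to delete everything between this copy of $v_2^K$ and the displayed one. We get $av_1v_2^{2K}v_3\beta\in L_p$, and hence $av\beta\in L_p$.

(b) Extend $av$ to a loop $\rho$ at $q$, and put $p'=p\cdot\rho^K$. By (4), $L_q\subseteq L_{p'}$. Now $p'$ is reachable from $q$, and $\rho^K$ is a loop at $p'$. So (4) also applies with $(q,p')$ in place of $(p,q)$. It gives $\rho^{K^2}L_{p'}\subseteq L_q$, that is, $L_{p'}\subseteq L_q$. By minimality $p'=q$. Thus $\rho^K$ stays at $p$, and so does its prefix $av$.

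If $|v|\ge N^2$, then (a) now applies in both directions. It gives $L_{p\cdot av}=L_{q\cdot av}$, so the two states are equal. □

### 4.3 Uncrossing the routes

*Proof that 1 implies 2 in Theorem 4.1* By using parallel arcs we may assume that all capacities are one. We start from $\tau$ routes with bounded overlap, and remove the overlaps in three stages. A *step* is one traversal of an arc by a route, and its *state* is the state of the automaton just before it.

Form the product of $\mathcal N$ with the automaton. It has an arc $(i,p)\to(j,p\cdot a)$ for each state $p$ and each arc $i\to j$ with letter $a$. Take $s$ with the initial state as source, and $t$ with the accepting states as sinks. An ordinary cut of the product projects to a cut of $\mathcal N$, so it has at least $\tau$ arcs. By Menger's theorem there are $\tau$ routes that together traverse each arc of $\mathcal N$ at most $N$ times.

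At least $\tau/2^N$ of them visit the same components $D_1,\dots,D_r$, necessarily in the same order, where $r\le N$. Keep only these. *Phase $i$* of a route consists of its steps that begin and end in $D_i$. Consecutive phases are separated by one transition step. The last $N^2$ steps of a phase, or all of them if there are fewer, form its *tail*. The remaining steps form its *core*.

*Stage 1: overlaps within a phase.* Make a directed graph whose nodes are the steps of our routes, with an arc from each step to the next one. Identify core steps that belong to the same phase and use the same arc of $\mathcal N$. Each node represents at most $N$ steps, so sending $1/N$ along each route respects unit node capacities. Hence there are $k\ge\tau/(N2^N)$ node-disjoint paths from first steps to last steps. They define $s$–$t$ walks $W_1,\dots,W_k$ in $\mathcal N$.

We claim that each of these walks $W$ is a route through $D_1,\dots,D_r$, whose cores and tails correspond to the core and tail nodes it visits. Suppose that $W$ begins phase $i$ in the state of the old route that it is following. This holds for $i=1$. If that route has an empty core in phase $i$, then $W$ follows it through the whole phase.

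Otherwise $W$ passes through some core nodes, and then through the whole tail of an old route with a non-empty core. At the first core node, the letter stays at the state of $W$, which is in $D_i$. Suppose that this is true at a core node with letter $a$, and that the next node is a core node with letter $b$. Then $ab$ stays at some state of $D_i$, as it occurs in phase $i$ of an old route. By Lemma 4.4(b), $ab$ also stays at the state of $W$. So the property holds at every core node.

Finally, apply Lemma 4.4(b) to the last core letter and the $N^2$ letters of the tail. It shows that $W$ remains in $D_i$, and ends the phase in the same state as the old route whose tail it uses. It then takes that route's transition step, or is accepted if $i=r$. This proves the claim.

The routes $W_1,\dots,W_k$ have two properties.

(A) Together they traverse each arc at most $N$ times.

(B) For each $i$, their core steps in phase $i$ use distinct arcs.

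*Stage 2: overlaps between phases.* We work backwards through the phases using stable matchings. This way of uncrossing paths is known from proofs of Pym's linkage theorem, see [10].

For $i=r+1,r,\dots,1$ we construct a set $J_i$ of at least $k/2^{r+1-i}$ indices, and walks $Z_j$ to $t$ for $j\in J_i$. These walks consist of steps of $W_1,\dots,W_k$ from phase $i$ onwards, with no step used twice. Some of their steps are declared *safe*. We maintain the following.

(i) The part of $W_j$ before phase $i$, followed by $Z_j$, is a route.

(ii) The safe steps use distinct arcs, and each $Z_j$ has at most $(r+1-i)(2N^2+1)$ unsafe steps.

(iii) If a safe step of $Z_j$ has letter $a$, then the word of $Z_j$ starting with that step lies in $L_p$, for every $p\in D_1\cup\dots\cup D_{i-1}$ at which $a$ stays.

For $i=r+1$ take all indices and empty walks, where the part before phase $r+1$ means all of $W_j$.

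Suppose that we have the walks for $i+1$. For $j\in J_{i+1}$, let *row $j$* be the core of phase $i$ of $W_j$. Let *column $j$* be the tail of that phase, followed by the transition step if $i<r$, followed by $Z_j$. The steps added to $Z_j$ here are unsafe.

Form a bipartite multigraph on the rows and columns. Join row $j$ to column $j'$ once for each arc used both by a step of the row and by a safe step of the column. Also join row $j$ to column $j$ by an *extra* edge. A row prefers edges at earlier steps, a column prefers edges at later steps, and both rank their extra edge last. By (B) and (ii) these preferences are strict.

By the theorem of Gale and Shapley [13], whose proof allows parallel edges, there is a matching $M$ such that every edge outside $M$ has an end that prefers its edge in $M$. In particular each extra edge has a matched end, so $|M|\ge|J_{i+1}|/2$. Let $J_i$ index the matched rows.

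Suppose that row $j$ is matched to column $j'$ at the arc $e$. The new $Z_j$ follows the row until just before $e$, and then follows the column starting with its safe step on $e$. For an extra edge we use the whole row and the whole column. Retained safe steps of the column remain safe. All retained steps of the row except the last $N^2$ become safe.

Property (i) is immediate for an extra edge. For any other edge it follows from the old (iii), since the letter of $e$ stays at the row's state there, which is in $D_i$.

For (iii), only the new safe steps need checking. Such a step has a state $q\in D_i$, and is followed by $N^2$ more steps of its row. The word starting with it lies in $L_q$ by (i), so Lemma 4.4(a) applies.

For (ii), we have added at most $2N^2+1$ unsafe steps to each walk. Suppose that a retained row step and a retained safe column step use the same arc. The row strictly prefers the corresponding edge to its edge in $M$, so that edge is not in $M$. The column then strictly prefers it as well, which contradicts stability. Together with (B) and the old (ii), this proves (ii).

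*Stage 3: the remaining overlaps.* For $i=1$ we have at least $k/2^N$ routes $Z_j$, each with at most $3N^3$ unsafe steps. If two of them share an arc, then at least one of the two steps on it is unsafe. By (A), at most $3N^3(N-1)|J_1|$ pairs of routes share an arc.

A graph on $n$ nodes with average degree $d$ has an independent set of size at least $n/(d+1)$, by Turán's theorem. Hence at least $|J_1|/(6N^4)$ of the routes are pairwise arc-disjoint, and so $\nu\ge\tau/(6N^54^N)$. □

## 5 The complexity of Int Max $L$PF and Int Min $L$PC

Throughout this section $L$ is fixed, and the input is the network.

### 5.1 Exact solutions

**Theorem 5.1** *If $\chi(L)=1$, then $\nu=\tau$ in every network, and both integral problems reduce to ordinary Max Flow/Min Cut. If $\chi(L)>1$, then some acyclic network has $\nu<\nu^*<\tau$, and both integral problems are APX Hard on acyclic networks.*

*Proof* Suppose that $\chi(L)=1$. Arcs from $s$ to $t$ can be handled separately, so assume that there are none. Make a directed graph with node set $E$ and node capacities $u_e$. Let $e$ and $f$ be consecutive arcs, with letters $a$ and $b$. Join $e$ to $f$ if $L$ has a word $\alpha ab\beta$ in which $\alpha$ is empty just when $e$ leaves $s$, and $\beta$ is empty just when $f$ enters $t$. For fixed $L$ this is a finite table.

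Every route is a walk in this graph from an arc leaving $s$ to an arc entering $t$. Conversely, let such a walk spell $a_1\cdots a_r$. We show for $2\le i\le r$ that $L$ has a word $a_1\cdots a_i\beta$, with $\beta$ empty just when $i=r$. For $i=2$ this is the definition. To pass from $i$ to $i+1$, cross this word at $a_i$ with the word that joins the $i$th arc to the next one. Thus the walk is a route, and the ordinary theorem with node capacities applies.

Now suppose that $\chi(L)>1$. The odd cycle of Sect. 2.3 has $\nu<\nu^*<\tau$. For hardness we use that Vertex Cover and Independent Set are APX Hard in cubic graphs [1]. Let $G$ be a cubic graph.

For cuts, make a port for each vertex of $G$. For each edge $e$, join the two ports by an odd wire, with $2r_e+1$ pairs. The pairs form a subdivision of $G$, and $\tau$ equals the vertex cover number of $G$ plus $\sum_er_e$.

For flows, make the following for each vertex of $G$. Take a left node with a unit $\alpha$-piece $g$ and a unit $\alpha'$-piece $f$. Take a right node with a unit $\beta$-piece $g'$ and an infinite $\beta'$-piece, and join the two nodes by a unit arc $h$. Add infinite arcs from the left node to new ports $Y$ and $Y'$, and from a new port $X$ to the right node. The minimal sets are

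$$\{g,h,g'\},\quad\{g,Y\},\quad\{g',X\},\quad\{h,f\},\quad\{f,Y'\},$$

together with $\{f,Y\}$ if $\alpha'a\beta\in L$.

This last set can be ignored. A packing that uses it without the triple can use $\{g,Y\}$ instead. A packing that uses it with the triple can replace both by $\{g,Y\}$ and $\{h,f\}$.

Assign the three ports to the three edges at the vertex. For each edge $e$, join its two ports by a wire, chosen so that the whole path from one triple to the other has an even number $2r_e$ of pairs. This path contributes $r_e$ to a best packing, or $r_e-1$ if both triples are used. Hence $\nu$ equals the independence number of $G$ plus $\sum_er_e$.

In both cases $\sum_er_e$ is at most a constant times the optimum in $G$, so APX Hardness is preserved. □

### 5.2 Approximate solutions

For every regular $L$, projecting a minimum cut of the product network gives an $N$-approximation for Int Min $L$PC. For flows the regular languages split sharply.

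**Theorem 5.2** *Let $L$ be regular.*

*(a) If $L$ satisfies the loop crossing axiom, then Int Max $L$PF has a polynomial-time constant-factor approximation algorithm.*

*(b) Otherwise it is NP Hard to approximate within $m^{1/2-\varepsilon}$ for every $\varepsilon>0$, in networks that may contain cycles. Moreover, the largest ratio $\nu^*/\nu$ in unit-capacity networks with $m$ arcs is $\Theta(\sqrt m)$.*

*Proof* (a) Give each copy of arc $e$ in the product network capacity $u_e$. Compute an integral maximum flow, of value $F\ge\tau\ge\nu$, and decompose it into at most $mN$ paths.

If $F\ge2mN^2$, divide the path flows by $N$ and round down. The result is feasible in $\mathcal N$ and has value at least $F/N-mN\ge F/(2N)$. Otherwise there are only polynomially many unit paths. We then carry out the three stages of Sect. 4.3, which need one maximum flow, at most $N$ stable matchings, and a greedy independent set.

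(b) We follow the method of [15]. Given a directed graph $D$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP Hard to decide whether there are arc-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths [12].

In the construction of Lemma 4.3, replace each point by a copy of $D$ in which every arc is a switch. Horizontal links enter the copy at $s_1$ and leave it from $t_1$. Vertical links enter at $s_2$ and leave from $t_2$. A bend leaves one copy from $t_1$ and enters the next at $s_2$. Every walk through a copy spells a word of $\{\pi,\rho\}^*$, so by (3) every route still uses a bend.

If $D$ has the two paths, then the main paths give $\nu\ge k$. If $\nu\ge2$, then Lemma 2.1 gives a copy of $D$ that contains the two paths. Let $d$ be the size of $D$ and take $k=d^{\lceil1/\varepsilon\rceil}$. Then $m=O(k^{2+\varepsilon})$, so $k>m^{1/2-\varepsilon}$ for large $d$. This proves the hardness.

The lower bound on $\nu^*/\nu$ follows from Lemma 4.3 and (2). For the upper bound, take a maximal family of arc-disjoint routes with at most $\sqrt m$ distinct arcs each. Put $y_e=1$ on their arcs and $y_e=1/\sqrt m$ on all others. This is feasible for Min $L$PC, so $\nu^*\le\sqrt m\,\nu+\sqrt m\le2\sqrt m\,\nu$ whenever $\nu\ge1$. □
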